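\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A randomized monotonic method for global optimization in quantum control and concave mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonic algorithms decrease the cost of an optimal control problem at each sweep, but may stop at a local minimum. We show that restarted sweeps computed from noisy copies of the previous controls reach the global minimum within $\eps$, with probability at least $1/2$, after a number of sweeps that is independent of the dimension. The gradient of the state cost is assumed bounded and Lipschitz, with constant $L$. For a Schr\"odinger equation on $[0,T]$ with any free Hamiltonian, a bounded dipole $\mu$ and a fluence penalty $\alpha$, this number is $(L/\eps)^{O(1+\kappa)}$, where $\kappa=LT\|\mu\|^2/\alpha$. For a compact control set acting nonlinearly through finitely many bounded operators, it is $\exp(O(1/\eps))$. For potential mean field games with diffusion $\nu$, quadratic control cost and a concave nonlocal interaction, it is $(L/\eps)^{L/(4\nu)}$ up to logarithms. If the terminal cost is known only through its values and gradients, no method lowers the first two exponents, once they are large, by more than a constant factor, or the third by more than $1/2$.
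\end{abstract}

\section{Introduction}

This paper concerns the number of propagations needed to compute a global minimum of a cost functional $J(v)$ whose state solves a linear equation $\partial_tX+A(t,v(t))X=0$. Since the control multiplies the state, $J$ is in general not convex. Such problems are commonly solved by \emph{monotonic algorithms}. Each iteration, or \emph{sweep}, propagates an adjoint state backward and then builds the new control forward in time so that the cost decreases.

These algorithms go back to Krotov and Feldman~\cite{KF}. They were developed for quantum control in~\cite{TKO,ZR,MT} and carried over to mean field games in~\cite{LST}. Salomon and Turinici~\cite{ST} identified what these cases share, namely an equation linear in the state and a cost concave in the state. They constructed a monotonic sweep for general nonlinear $A(t,v)$, and their work is our starting point.

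Convergence of the iterates to a critical point was studied in~\cite{Sal,BS}. A critical point need not be optimal, and quantum control problems do have traps~\cite{PT,FS}. Global convergence is known under extra structure, for instance for unpenalized gate generation in a controllable finite-level system over a long horizon~\cite{PSR}. For mean field games, rates are known when the potential is convex~\cite{LP}. For general potentials, the cluster points of fictitious play are equilibria~\cite{CH}, but not necessarily minimizers.

Global methods have followed another route, which is to search a finite-dimensional family of controls~\cite{Bon,SVKL}. Houska and Chachuat~\cite{HC} let the family grow and obtain run-time bounds in Hilbert space, which depend on how well a given basis approximates the problem. Such bounds cannot be uniform over quantum systems: useful fields oscillate at the transition frequencies, and these are arbitrary.

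We show here that the monotonic sweep itself becomes a global method when it is fed with noisy copies of the previous controls. Its worst-case complexity is then essentially the best possible. The table gives the number of sweeps that suffice to find $v$ with $J(v)\le\inf J+\eps$, and the number of evaluations of the terminal cost that any method needs.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Problem & sufficient & necessary\\ \hline
(Ia) Schr\"odinger, strongly convex penalty & $(L/\eps)^{C\kappa}$ & $(L/\eps)^{c\kappa}$\\
(Ib) Schr\"odinger, bounded nonlinear coupling & $e^{CL\Lambda^2/\eps}$ & $e^{cL\Lambda^2/\eps}$\\
(II) concave nonlocal mean field game & $(L/\eps)^{\kappa}$ & $(L/\eps)^{\kappa-1/2}$\\ \hline
\end{tabular}
\end{center}
Constant and logarithmic prefactors are omitted. The constants $C,c$ are absolute, and $L$ bounds the gradient of the state cost and its Lipschitz constant. For one field and a bounded dipole $\mu$, one has $\kappa=LT\|\mu\|^2/\alpha$ under the penalty $\alpha\int v^2$, and $\Lambda=2T\|\mu\|$ under the constraint $|v|\le1$. In~(II), $\kappa=L/(4\nu)$, where $\nu$ is the diffusion coefficient.

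The upper bounds use no controllability, genericity or smallness. They depend neither on the dimension nor on the free Hamiltonian. The lower bounds are worst cases over concave terminal costs, for small $\eps/L$ and, in~(Ia) and~(Ib), large exponents. To our knowledge, neither the uniform bounds nor the exponents were known. We count exact continuous-time sweeps; the cost of discretizing one sweep does depend on the system.

Several ingredients are borrowed. The increment identity is that of \cite[Lemma~3.1]{ST}, and the use of another field for the adjoint appears in~\cite{ZR,MT}. Forcing concavity by a quadratic term follows~\cite{KK}, and steering against a random guide recalls~\cite{KS}. Approximation by an empirical mean is Maurey's method~\cite{Pis}. Our entropy count resembles those of universal coding~\cite{CB} and stochastic localization~\cite{Eld}. In case~(II) the algorithm is a form of sampled fictitious play~\cite{LES}. The lower bounds use the hidden-bump argument of~\cite{NY}. The new point is that the monotonicity estimate, applied to an unknown minimizer, bounds the entropy needed to steer the algorithm to that minimizer.

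Section~\ref{sec:pb} states the problems. Section~\ref{sec:alg} gives the algorithm and its analysis in abstract form, and Section~\ref{sec:ex} applies it to the two examples. The lower bounds are proved in Section~\ref{sec:low}.

\section{Problem formulation}\label{sec:pb}

Let $\Hs$ be a real separable Hilbert space; a complex space is equipped with the real part of its scalar product. We write $\Cl_L$ for the set of $C^1$ functions on the closed unit ball of $\Hs$ whose gradient is bounded by $L$ and is $L$-Lipschitz. The running cost $F$ and its gradient $\nabla F$ in the state are continuous, and $G$ is the terminal cost. We assume
\[
F(t,\cdot)\in\Cl_{L_F},\qquad G\in\Cl_{L_G},\qquad L\triangleq TL_F+L_G>0 .
\]
We set $J^*=\inf J$ and call $v$ an \emph{$\eps$-minimizer} if $J(v)\le J^*+\eps$. The infimum need not be attained. The letters $C,c$ denote positive absolute constants.

\paragraph{Problem (I).} The state is the mild solution of
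\begin{equation}\label{eq:state}
\partial_tX_v+A(t,v(t))X_v=0,\qquad A(t,u)=A_0-\sum_{i=1}^m a_i(t,u)M_i(t),
\end{equation}
with $X_v(0)=X_0$ and $\|X_0\|=1$. The operator $A_0$ is skew-adjoint and possibly unbounded. The $M_i(t)$ are skew-adjoint, strongly measurable and uniformly bounded. Hence $\|X_v(t)\|=1$. The cost is
\[
J(v)=\int_0^T\big[\ell(t,v(t))+F(t,X_v(t))\big]dt+G(X_v(T)).
\]
Controls take values in a separable metric space $E$, and $a=(a_i)$ and $\ell\ge0$ are Borel functions. A Borel control is admissible if $a_v\triangleq a(\cdot,v(\cdot))\in L^2$ and $\ell(\cdot,v(\cdot))\in L^1$. Set
\[
K\triangleq\int_0^T\sum_i\|M_i(t)\|^2dt>0,\qquad h(t,g,u)\triangleq\ell(t,u)+a(t,u)\cdot g .
\]
We assume that there are $\alpha\ge0$ and a Borel map $V:[0,T]\times\R^m\to E$ such that, for all $t,g,u$,
\begin{equation}\label{eq:H}
h(t,g,u)\ge h(t,g,V(t,g))+\alpha\,|a(t,u)-a(t,V(t,g))|^2,
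\end{equation}
and that $a(t,V(t,g))$ and $\ell(t,V(t,g))$ are bounded when $g$ is bounded. We consider two cases:
\begin{itemize}
\item[(Ia)] $\alpha>0$, and then $\kappa\triangleq LK/\alpha$;
\item[(Ib)] $\alpha=0$ and $\Lambda^2\triangleq K\sup_{v,w}\|a_v-a_w\|_{L^2}^2<\infty$.
\end{itemize}

\begin{rem}
Case (Ia) holds if $E\subset\R^m$ is closed and convex, $a(t,u)=u$, $\ell$ is continuous and $\ell(t,u)-\alpha|u|^2$ is convex in $u$. It contains the standard problem
\[
i\partial_tX=(H_0-v\mu)X,\qquad J(v)=-\langle X(T),OX(T)\rangle+\alpha\int_0^Tv^2dt,
\]
with $H_0,\mu,O$ self-adjoint and $\mu,O$ bounded. Here $\kappa=2\|O\|T\|\mu\|^2/\alpha$. Case (Ib) holds whenever $E$ is compact and $a,\ell$ are continuous, by measurable selection. It requires no convexity, and contains the cubic model of \cite[Section~4.3]{ST} with bounded fields.
\end{rem}

\paragraph{Problem (II).} The control is a bounded Borel field $v(t,z)$ on $[0,T]\times\R^d$. An agent follows $dz=v(t,z)dt+\sqrt{2\nu}\,dW$, where $\nu>0$, $W$ is a Brownian motion and $z(0)$ has law $X_0$. The law $X_v(t)$ of $z(t)$ solves
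\[
\partial_tX_v-\nu\Delta X_v+\mathrm{div}(vX_v)=0 .
\]
Let $\varphi:\R^d\to\Hs$ be Lipschitz with $\|\varphi\|\le1$, and set $x_v(t)=\int\varphi\,dX_v(t)$. The cost is
\[
J(v)=\int_0^T\Big[\int\tfrac12|v|^2dX_v(t)+F(t,x_v(t))\Big]dt+G(x_v(T)).
\]
Here $F(t,\cdot)$ and $G$ are assumed \emph{concave}, and $\kappa\triangleq L/(4\nu)$.

\begin{rem}
This functional is the potential of a mean field game. The choice $F=-\frac12\|x\|^2$ gives the attractive interaction $-\frac12\iint k(z,z')\,dX(z)\,dX(z')$ with kernel $k(z,z')=\langle\varphi(z),\varphi(z')\rangle$, for instance a Gaussian of any width.
\end{rem}

\section{Randomized monotonic algorithms}\label{sec:alg}

In this section $J$ is any functional bounded from below, and all maps are assumed measurable.

\subsection{Tools for randomized sweeps}

To each control $v$ we attach a probability law $\Pi_v$. A sample of $\Pi_v$ is called a \emph{noisy copy} of $v$. We compare controls through the relative entropy
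\[
D(w,v)\triangleq\KL(\Pi_w|\Pi_v),\qquad \KL(Q|P)=\Ex_Q\log\frac{dQ}{dP}.
\]
A \emph{sweep} is a map $\Sw_n$ that computes a control from $n$ noisy copies. We require the following estimate, with constants $\beta>0$ and $\gamma\ge0$. For every control $w$ and every $n\ge1$, if $\zeta_1,\dots,\zeta_n$ are independent noisy copies of $w$ and $v=\Sw_n(\zeta_1,\dots,\zeta_n)$, then
\begin{equation}\label{eq:M}
\Ex\big[J(v)+\gamma D(w,v)\big]\le J(w)+\frac\beta n .
\end{equation}

\begin{rem}
Without the term $\beta/n$, this has the form of the usual estimate $J(v)\le J(w)-\theta\|v-w\|^2$ of \cite[Theorem~3.5]{ST}. There, $w$ is the current iterate. We shall instead take for $w$ a nearly optimal control. The cost then has no room to decrease, so $D(w,v)$ must be small.
\end{rem}

We use the chain rule for relative entropy and the following standard fact.

\begin{lemma}\label{lem:ent}
For any event $S$, $\;Q(S)\log(1/P(S))\le\KL(Q|P)+1$.
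\end{lemma}
\begin{proof}
Let $q=Q(S)$ and $p=P(S)$. By Jensen's inequality,
\[
\KL(Q|P)\ge q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\ge q\log\frac1p-\log2 .\qedhere
\]
\end{proof}

\subsection{The algorithm}

\begin{algo}[one run]\label{algo}
Fix a control $v^0$, a number $\eta\in(0,1]$ and an integer $N\ge1$. Set $n_0=0$, $n_1=1$ and $n_{k+1}=\min\{N,\lceil(1+\eta)n_k\rceil\}$ for $k\ge1$. For $k=0,1,\dots$, as long as $n_k<N$:
\begin{enumerate}
\item draw independent noisy copies $\zeta_{n_k+1},\dots,\zeta_{n_{k+1}}$ of $v^k$;
\item compute $v^{k+1}=\Sw_{n_{k+1}}(\zeta_1,\dots,\zeta_{n_{k+1}})$ from all the copies drawn so far.
\end{enumerate}
Return the last control.
\end{algo}

Since $n_k\ge\min\{N,(1+\eta)^{k-1}\}$, a run contains at most $2+2\eta^{-1}\log N$ sweeps. Runs are repeated independently and the best output is retained. The retained cost is nonincreasing, although the cost may increase within a run. If a run succeeds with probability at least $p$, then $r\lceil1/p\rceil$ runs all fail with probability at most $e^{-r}$.

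\subsection{Global convergence of the algorithm}

\begin{theorem}\label{thm:abs}
Assume \eqref{eq:M}. Let $\eps>0$ and $N=\lceil(1+\eta)\beta/(\eta\eps)\rceil$. Let $p$ be the probability that Algorithm~\ref{algo} returns an $\eps$-minimizer.
\begin{enumerate}
\item If $\gamma>0$, and $D(w,v^0)\le D_0$ whenever $J(w)\le J(v^0)$, then
\[
\log\frac1p\le(1+\eta)(1+D_0)+(1+\eta)^2\,\frac\beta\gamma\,(1+\log N).
\]
\item If $D(w,v)\le\bar D$ for all $w,v$, then $\log(1/p)\le(1+\eta)(1+N\bar D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P$ be the law of $(\zeta_1,\dots,\zeta_N)$ in the algorithm. Each $v^k$ is a fixed function of these variables. Let $S$ be the event that the last control is an $\eps$-minimizer, so that $p=P(S)$.

Given $\delta>0$, choose $w$ with $J(w)\le\min\{J(v^0),J^*+\delta\}$, and let $Q=\Pi_w^{\otimes N}$. Under $Q$, the estimate \eqref{eq:M} applies to each $v^k$ with $k\ge1$:
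\begin{equation}\label{eq:two}
\Ex_Q[J(v^k)-J^*]+\gamma\,\Ex_QD(w,v^k)\le\delta+\frac\beta{n_k}.
\end{equation}
Both terms on the left are nonnegative. Markov's inequality, applied to the first term at the last step, gives
\[
Q(S)\ge1-\frac{\delta+\beta/N}{\eps}\ge\frac1{1+\eta}-\frac\delta\eps .
\]
By the chain rule,
\[
\KL(Q|P)=D(w,v^0)+\sum_{k\ge1}(n_{k+1}-n_k)\,\Ex_QD(w,v^k).
\]
In case 2 this is at most $N\bar D$. In case 1 we use the second term of \eqref{eq:two}. Every integer $n\in[n_k,n_{k+1})$ satisfies $1/n_k\le(1+\eta)/n$. Therefore
\[
\KL(Q|P)\le D_0+\frac{N\delta}\gamma+(1+\eta)\frac\beta\gamma\sum_{n=1}^{N-1}\frac1n .
\]
Apply Lemma~\ref{lem:ent} and let $\delta\to0$, noting that $p$ does not depend on $w$.
\end{proof}

\section{Examples}\label{sec:ex}

It remains to construct sweeps that satisfy \eqref{eq:M}.

\subsection{(I): Quantum control}

\subsubsection{Setting}

We pass to the interaction picture, replacing $X$ by $e^{tA_0}X$ and transforming $M_i,F,G$ accordingly. This preserves all assumptions and constants, so we may take $A_0=0$.

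Since $\|X_v(t)\|=1$, the cost changes only by a constant if $F,G$ are replaced by
\[
\tilde F=F-\frac LT\|X\|^2,\qquad\tilde G=G-L\|X\|^2 .
\]
These functions are strongly concave. For $X$ and $X+x$ in the unit ball,
\begin{equation}\label{eq:conc}
\begin{aligned}
\tilde G(X+x)-\tilde G(X)&\le\langle\nabla\tilde G(X),x\rangle-\tfrac L2\|x\|^2,\\
\tilde F(t,X+x)-\tilde F(t,X)&\le\langle\nabla\tilde F(t,X),x\rangle-\tfrac L{2T}\|x\|^2 .
\end{aligned}
\end{equation}
Moreover $\tilde G\in\Cl_{L_G+2L}$ and $\tilde F(t,\cdot)\in\Cl_{L_F+2L/T}$.

A noisy copy of $v$ consists of the three paths
\[
\zeta^j(t)=\int_0^ta_v(s)\,ds+K^{-1/2}W^j(t),\qquad j=1,2,3,
\]
where the $W^j$ are independent Brownian motions in $\R^m$. The Cameron--Martin formula gives
\begin{equation}\label{eq:D}
D(w,v)=\tfrac32K\|a_w-a_v\|_{L^2}^2 .
\end{equation}

\subsubsection{The sweep}

Given $n$ copies, let $\xi^1,\xi^2,\xi^3$ be their averages, and put $\sigma^2=1/(nK)$. The notation $dZ=MZ\circ d\xi+q\,dt$ stands for the linear It\^o equation
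\begin{equation}\label{eq:sde}
dZ=\sum_iM_iZ\,d\xi_i+\frac{\sigma^2}2\sum_iM_i^2Z\,dt+q\,dt .
\end{equation}
Its coefficients are bounded, so it has a unique strong solution~\cite{DZ}. A backward equation is read in this sense after the change of time $t\mapsto T-t$. The sweep $\Sw_n$ consists of four propagations.
\begin{enumerate}
\item Solve $d\hat X=M\hat X\circ d\xi^1$ from $\hat X(0)=X_0$. Set $f(t)=\nabla\tilde F(t,\hat X(t))$.
\item Solve $d\hat Y=M\hat Y\circ d\xi^2-f\,dt$ backward from $\hat Y(T)=\nabla\tilde G(\hat X(T))$.
\item Solve $dY=MY\circ d\xi^3-f\,dt$ \emph{forward} from $Y(0)=\hat Y(0)$.
\item Compute $v$ and $X_v$ together on a grid $(t_j)$: for $t\in[t_j,t_{j+1})$,
\[
v(t)=V(t,\bar g(t)),\qquad\bar g_i(t)=\langle Y(t),M_i(t)X_v(t_j)\rangle .
\]
\end{enumerate}

By skew-adjointness, It\^o's formula for \eqref{eq:sde} gives $d\|Z\|^2=2\langle Z,q\rangle dt$. Hence $\|Z(t)\|\le\|Z(0)\|+\int_0^T\|q\|ds$, and
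\begin{equation}\label{eq:bounds}
\|\hat X\|=1,\qquad\|\hat Y\|\le5L,\qquad\|Y\|\le8L .
\end{equation}
Thus $\bar g$ and $a_v$ have deterministic bounds, and $v$ is admissible. Let $g_i(t)=\langle Y(t),M_i(t)X_v(t)\rangle$. Then $|g-\bar g|$ is at most a deterministic constant times the mesh size. We fix a grid so fine that
\begin{equation}\label{eq:grid}
\|g-\bar g\|_{L^2}^2\le\frac{2\alpha L}n\ \text{ in case (Ia)},\qquad
\frac{\Lambda}{\sqrt K}\|g-\bar g\|_{L^2}\le\frac Ln\ \text{ in case (Ib)}.
\end{equation}
All the laws $\Pi_v$ are equivalent. The map $\Sw_n$ is therefore defined almost surely, by the same formulas, under both laws $P$ and $Q$ in the proof of Theorem~\ref{thm:abs}.

\begin{rem}
Step 3 has no counterpart in the usual algorithm, since without noise it would reproduce $\hat Y$. Its purpose is to make the new control nonanticipating with respect to the noise that drives the adjoint. The price is an error in $Y(T)$, which the strong concavity \eqref{eq:conc} absorbs.
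\end{rem}

\subsubsection{Complexity}

We write $\tn{Z}=(\Ex\|Z\|^2)^{1/2}$ and $b\cdot M=\sum_ib_iM_i$.

\begin{lemma}\label{lem:stab}
Let $\xi(t)=\int_0^tb\,ds+\sigma W(t)$ with $b\in L^2$ deterministic. Let $Z$ solve \eqref{eq:sde}, where $(Z(0),q)$ is independent of $W$, and suppose that $\|Z\|\le R$. If $\partial_t\bar Z=b\cdot M\bar Z+\bar q$, then
\[
\tn{Z(t)-\bar Z(t)}\le\tn{Z(0)-\bar Z(0)}+\int_0^T\tn{q-\bar q}\,ds+\frac{2R}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
Let $U(t)$ be the orthogonal propagator of $b\cdot M$. Then
\[
d\big[U^*(Z-\bar Z)\big]=U^*\Big[\sigma\sum_iM_iZ\,dW_i+\frac{\sigma^2}2\sum_iM_i^2Z\,dt+(q-\bar q)\,dt\Big].
\]
By It\^o's isometry, the first term contributes at most $R\sigma\sqrt K=R/\sqrt n$. The second contributes at most $R\sigma^2K/2=R/(2n)$.
\end{proof}

\begin{lemma}\label{lem:quant}
The sweep satisfies \eqref{eq:M} with $\beta=10^3L$ and $\gamma=\alpha/(3K)$.
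\end{lemma}
\begin{proof}
Let the copies be independent copies of $w$. Then $\xi^j=\int a_w+\sigma W^j$, with new independent Brownian motions $W^j$. Put $f_w(t)=\nabla\tilde F(t,X_w(t))$, and let $Y_w$ be the exact adjoint:
\[
\partial_tY_w=a_w\cdot MY_w-f_w,\qquad Y_w(T)=\nabla\tilde G(X_w(T)).
\]

\emph{Errors due to the noise.} Put $s=n^{-1/2}$. We apply Lemma~\ref{lem:stab} to steps 1, 2 and 3 in turn, with the bounds \eqref{eq:bounds}. The data of each step are independent of its noise. We obtain
\begin{equation}\label{eq:err}
\begin{aligned}
\tn{\hat X(t)-X_w(t)}&\le2s,\qquad\tn{f(t)-f_w(t)}\le6Ls/T,\\
\tn{\hat Y(0)-Y_w(0)}&\le5L\cdot2s+10Ls=20Ls,\\
\tn{Y(T)-Y_w(T)}&\le20Ls+6Ls+16Ls=42Ls .
\end{aligned}
\end{equation}

\emph{Concavity.} Let $x=X_v-X_w$ and $e=a_v-a_w$. By \eqref{eq:conc} and Young's inequality,
\begin{align*}
\tilde G(X_v(T))-\tilde G(X_w(T))&\le\langle Y(T),x(T)\rangle+\tfrac1{2L}\|Y(T)-Y_w(T)\|^2,\\
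\tilde F(t,X_v)-\tilde F(t,X_w)&\le\langle f,x\rangle+\tfrac T{2L}\|f-f_w\|^2 .
\end{align*}
With \eqref{eq:err}, and since $42^2/2+6^2/2=900$, this gives
\begin{equation}\label{eq:s1}
\Ex J(v)-J(w)\le\Ex\Big[\langle Y(T),x(T)\rangle+\int_0^T\!\!\big(\langle f,x\rangle+\ell(t,v)-\ell(t,w)\big)dt\Big]+\frac{900L}n .
\end{equation}

\emph{Increment identity.} We have $x(0)=0$ and $\partial_tx=a_w\cdot Mx+e\cdot MX_v$. The process $x$ is adapted to the filtration generated by the whole paths $W^1,W^2$ and by the past of $W^3$. In It\^o's formula the terms containing $a_w$ cancel by skew-adjointness, which leaves
\[
d\langle Y,x\rangle=\Big(e\cdot g-\langle f,x\rangle+\frac{\sigma^2}2\sum_i\langle M_i^2Y,x\rangle\Big)dt+\sigma\sum_i\langle M_iY,x\rangle\,dW_i^3 .
\]
The stochastic integral has a bounded adapted integrand, hence zero mean. Since $\|Y\|\le8L$ and $\|x\|\le2$,
\begin{equation}\label{eq:s2}
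\Ex\Big[\langle Y(T),x(T)\rangle+\int_0^T\langle f,x\rangle dt\Big]\le\Ex\int_0^Te\cdot g\,dt+\frac{8L}n .
\end{equation}

\emph{Choice of the control.} By \eqref{eq:H} at $\bar g(t)$, and then by \eqref{eq:grid},
\begin{align*}
\int_0^T\big(\ell(t,v)-\ell(t,w)+e\cdot g\big)dt
&\le-\alpha\|e\|_{L^2}^2+\|e\|_{L^2}\|g-\bar g\|_{L^2}\\
&\le-\frac\alpha2\|e\|_{L^2}^2+\frac Ln .
\end{align*}
Together with \eqref{eq:s1} and \eqref{eq:s2}, this yields $\Ex[J(v)+\frac\alpha2\|e\|_{L^2}^2]\le J(w)+909L/n$. We conclude by \eqref{eq:D}.
\end{proof}

\begin{theorem}\label{thm:quant}
Consider Problem (I) and let $0<\eps\le L/2$. Repeated runs of Algorithm~\ref{algo}, with $\eta=1$, $v^0(t)=V(t,0)$ and $N=\lceil2000L/\eps\rceil$, give an $\eps$-minimizer with probability at least $1/2$. The total number of sweeps is at most
\begin{align*}
&C\log(L/\eps)\,(L/\eps)^{C\kappa}&&\text{in case (Ia)},\\
&C\log(L/\eps)\,\exp(CL\Lambda^2/\eps)&&\text{in case (Ib)}.
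\end{align*}
\end{theorem}
\begin{proof}
A run has at most $C\log(L/\eps)$ sweeps. In case (Ia), let $J(w)\le J(v^0)$. The state costs of two controls differ by at most $2L$. So \eqref{eq:H} with $g=0$ gives
\[
\alpha\|a_w-a_{v^0}\|_{L^2}^2\le\int_0^T\big(\ell(t,w)-\ell(t,v^0)\big)dt\le2L .
\]
Theorem~\ref{thm:abs} applies with $D_0=3\kappa$ and $\beta/\gamma=3000\kappa$, and gives $\log(1/p)\le2+C\kappa\log(L/\eps)$. In case (Ib) it applies with $\bar D=\frac32\Lambda^2$, and gives $\log(1/p)\le2+CL\Lambda^2/\eps$.
\end{proof}

\begin{rem}
The theorem extends to the case where $-A_0$ only generates a contraction semigroup. By the Sz.-Nagy theorem~\cite{NF}, this semigroup is the compression of a unitary group on a larger space. Let $\pi$ be the projection onto $\Hs$, and use there the data $\pi M_i\pi$, $F\circ\pi$ and $G\circ\pi$. The Dyson series shows that the new state projects onto $X_v$. Hence $J$, $L$ and $K$ are unchanged, and the sweeps are carried out in the larger space.
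\end{rem}

\subsection{(II): Mean field games}

\subsubsection{Setting}

A noisy copy of $v$ is now the path of one agent who uses $v$, and $\Pi_v$ is the law of this path. By Girsanov's theorem,
\begin{equation}\label{eq:gir}
\int_0^T\!\!\int\tfrac12|v|^2dX_v(t)\,dt=2\nu D(v,0).
\end{equation}

\subsubsection{The sweep}

Given $n$ paths, set $\hat x(t)=\frac1n\sum_j\varphi(\zeta_j(t))$ and
\[
f(t,z)=\langle\nabla F(t,\hat x(t)),\varphi(z)\rangle,\qquad f_T(z)=\langle\nabla G(\hat x(T)),\varphi(z)\rangle .
\]
The sweep returns $v=-\nabla Y$, where
\begin{equation}\label{eq:hjb}
\partial_tY+\nu\Delta Y-\tfrac12|\nabla Y|^2+f=0,\qquad Y(T)=f_T .
\end{equation}
This is the adjoint equation with the control updated during the backward propagation. It amounts to one linear solve, for $e^{-Y/2\nu}$.

We recall the classical properties of this logarithmic transformation~\cite{FSo}. The data are bounded, continuous and Lipschitz in $z$. The Feynman--Kac formula thus gives a solution $Y$ that is classical for $t<T$ and uniformly Lipschitz in $z$. So $v$ is admissible, and the formulas of It\^o and Girsanov give
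\begin{equation}\label{eq:dens}
2\nu\log\frac{d\Pi_v}{d\Pi_0}=Y(0,z(0))-\int_0^Tf(t,z(t))\,dt-f_T(z(T)).
\end{equation}

\subsubsection{Complexity}

\begin{lemma}\label{lem:mfg}
The sweep satisfies \eqref{eq:M} with $\beta=L/2$ and $\gamma=2\nu$.
\end{lemma}
\begin{proof}
Fix the $n$ paths. For a control $u$, define the linearized cost
\[
J_{\rm lin}(u)=2\nu D(u,0)+\Ex_{\Pi_u}\Big[\int_0^Tf(t,z(t))\,dt+f_T(z(T))\Big].
\]
By \eqref{eq:dens}, $2\nu D(u,v)=J_{\rm lin}(u)-\int Y(0)\,dX_0$. Taking $u=w$ and $u=v$, we get $J_{\rm lin}(w)=J_{\rm lin}(v)+2\nu D(w,v)$.

We expand $G$ at $\hat x(T)$, using concavity for $x_v(T)$ and the Lipschitz gradient for $x_w(T)$. This gives, at time $T$,
\[
G(x_v)-G(x_w)\le\langle\nabla G(\hat x),x_v-x_w\rangle+\tfrac{L_G}2\|\hat x-x_w\|^2 .
\]
The same holds for $F$ at each time. With \eqref{eq:gir} we obtain
\[
J(v)+2\nu D(w,v)\le J(w)+\frac{L_F}2\int_0^T\|\hat x-x_w\|^2dt+\frac{L_G}2\|\hat x(T)-x_w(T)\|^2 .
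\]
For independent copies of $w$, the vector $\hat x(t)$ is an average of $n$ independent vectors of norm at most $1$ and mean $x_w(t)$. Hence $\Ex\|\hat x(t)-x_w(t)\|^2\le1/n$.
\end{proof}

\begin{theorem}\label{thm:mfg}
Consider Problem (II), let $0<\eps\le L/3$ and put $\lambda=\log(L/\eps)$. Repeated runs of Algorithm~\ref{algo}, with $\eta=1/\lambda$, $v^0=0$ and $N=\lceil(1+\lambda)L/(2\eps)\rceil$, give an $\eps$-minimizer with probability at least $1/2$. The total number of sweeps is at most
\[
C^{1+\kappa}\,\lambda^{\kappa+2}\,(L/\eps)^{\kappa}.
\]
\end{theorem}
\begin{proof}
Here $\beta/\gamma=\kappa$. If $J(w)\le J(0)$, then $2\nu D(w,0)\le2L$, so we may take $D_0=4\kappa$. We have $N\le2\lambda e^\lambda$ and $(1+\eta)^2\le1+3/\lambda$. Theorem~\ref{thm:abs} gives
\[
\log\frac1p\le2+8\kappa+\kappa\Big(1+\frac3\lambda\Big)(\lambda+\log\lambda+2)\le2+\kappa(\lambda+\log\lambda+22).
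\]
Each run has at most $C\lambda^2$ sweeps.
\end{proof}

\begin{rem}
The copies can be drawn without solving \eqref{eq:hjb}. By \eqref{eq:dens}, given $z(0)$, a path of law $\Pi_v$ is obtained from Brownian paths by rejection. The acceptance probability is at least $e^{-4\kappa}$ in every dimension $d$.
\end{rem}

\section{Optimality of the exponents}\label{sec:low}

Let $F=0$, and write $x_v$ for the argument of $G$ in either problem. A \emph{method with $q$ evaluations} is a randomized procedure that knows all the data except $G$. It evaluates $(G,\nabla G)$ at no more than $q$ adaptively chosen points and returns a control. All other computations, including propagations, are free. The method \emph{solves} the problem if, for every concave $G\in\Cl_L$, it returns an $\eps$-minimizer with probability at least $1/2$.

Our algorithm uses one evaluation per sweep and one per run. The bounds below therefore compare directly with Theorems~\ref{thm:quant} and~\ref{thm:mfg}.

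\begin{lemma}\label{lem:bump}
Suppose that the functional with terminal cost $G_0$ has minimizers $w_1,\dots,w_R$ such that the points $x_{w_r}$ are at mutual distance at least $2\rho$. Set
\[
G_r(x)=G_0(x)-2\eps\big(1-\|x-x_{w_r}\|^2/\rho^2\big)_+^2 .
\]
Then $\nabla(G_r-G_0)$ is bounded by $4\eps/\rho$ and is $16\eps/\rho^2$-Lipschitz. If $G_1,\dots,G_R$ are concave and in $\Cl_L$, any method that solves the problem has $q\ge R/2-1$.
\end{lemma}
\begin{proof}
The first statement follows by differentiation. The open balls $B_r$ of center $x_{w_r}$ and radius $\rho$ are disjoint. Replacing $G_0$ by $G_r$ lowers the minimum by $2\eps$, so an $\eps$-minimizer $v$ for $G_r$ has $x_v\in B_r$.

Fix the random choices of the method and run it on $G_0$. The evaluation points and the point $x_v$ of the output meet at most $q+1$ balls. For any other $r$, the run on $G_r$ is identical and fails. The success probability averaged over $r$ is thus at most $(q+1)/R$.
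\end{proof}

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item Let $\kappa\ge1/c$ and $\eps\le cL$. Some problem (Ia) with this $\kappa$, and with $E=\R$, $a=u$, $\ell=\alpha u^2$, requires $q\ge(L/\eps)^{c\kappa}$.
\item Let $L\Lambda^2/\eps\ge1/c$ and $\eps\le cL$. Some problem (Ib) with this $\Lambda$, and with $E=[-1,1]$, $a=u$, $\ell=0$, requires $q\ge\exp(cL\Lambda^2/\eps)$.
\item Let $\kappa>1/2$. There is $c_\kappa>0$ such that, for $\eps\le c_\kappa L$, some problem (II) with this $\kappa$ requires $q\ge c_\kappa(L/\eps)^{\kappa-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $T=1$. In items 1 and 2 we take $A_0=0$, $m=1$, $\rho=8\sqrt{\eps/L}$ and
\[
G_0=\Gamma-\tfrac L4\|X\|^2,\qquad\Gamma\in\Cl_{L/4}.
\]
For $\eps\le L/4$ the perturbation $G_r-G_0$ is in $\Cl_{L/4}$. Hence $G_r$ is concave and in $\Cl_L$.

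1. Let $\Hs=\C^d$ and $X_0=d^{-1/2}(1,\dots,1)$. Let $M(t)=i\,\mathrm{diag}(r_1(t),\dots,r_d(t))$, where the $r_j$ are the Rademacher functions, which are orthonormal and take the values $\pm1$. Then $K=1$, and we set $\alpha=L/\kappa$. The final state has coordinates $d^{-1/2}e^{iy_j}$, with $y_j=\int_0^1r_jv\,dt$.

Fix a smooth compactly supported function $\Psi:\C\to\R$ such that $\Psi(e^{iy})\le y^2$ for all real $y$, with equality for $|y|\le1$. Set
\[
\Gamma(X)=-\alpha\sum_j\Psi(\sqrt d\,X_j).
\]
Its gradient and Hessian are bounded by $C\alpha d$. So $\Gamma\in\Cl_{L/4}$ for $d=\lfloor c_0\kappa\rfloor$, with $c_0>0$ absolute. Bessel's inequality gives $J\ge-L/4$. Equality holds for all $v=\sum_jy_jr_j$ with $y\in[-1,1]^d$.

Two such minimizers have final states at distance at least $|y-y'|/(2\sqrt d)$. Take a maximal subset of the cube with mutual distances at least $4\rho\sqrt d$. The balls of that radius centered on it cover the cube, and each has volume at most $(20\rho)^d$. Hence
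\[
R\ge(10\rho)^{-d}=\big(L/(6400\eps)\big)^{d/2},
\]
and Lemma~\ref{lem:bump} gives the claim.

2. Let $\Gamma=0$, so that every control is a minimizer for $G_0$. Let $\Hs=\R^{d+1}$ with orthonormal basis $e_0,\dots,e_d$, and $X_0=e_0$. Divide $[0,1]$ into $d$ equal intervals, and on the $j$-th one set
\[
M(t)=\tfrac\Lambda2\,(e_je_0^{\top}-e_0e_j^{\top}).
\]
Let $y_j\in[-1,1]$ be the mean of $v$ on that interval. Put $\omega=\Lambda/(2d)$ and $\tau=d\omega^2=\Lambda^2/(4d)$. For $j\ge1$,
\[
X_j(1)=\sin(\omega y_j)\prod_{1\le l<j}\cos(\omega y_l).
\]
If $\tau\le1/4$, then $|X_j(1)-\omega y_j|\le\omega^3/6+(d-1)\omega^3/2\le\omega\tau$. The vector $X'=(X_j(1))_{j\ge1}$ therefore satisfies
\begin{equation}\label{eq:star}
|X'-\omega y|\le\tau^{3/2}.
\end{equation}

Choose $d=\lfloor2^{-12}L\Lambda^2/\eps\rfloor$. For $c$ small, $2^{10}\eps/L\le\tau\le2^{11}\eps/L\le1/4$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{-1,1\}^d$. So there are $R\ge e^{d/8}$ sign vectors that differ pairwise in at least $d/4$ places. By \eqref{eq:star}, the corresponding final states are at mutual distance at least $\sqrt\tau-2\tau^{3/2}\ge\sqrt\tau/2\ge2\rho$. Lemma~\ref{lem:bump} gives the claim.

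3. Let $d=\lceil2\kappa\rceil-1$, so that $d\ge1$ and $2\kappa-1\le d<2\kappa$. Fix $b\in(1,2\kappa/d)$. Take $\Hs=\R^d$, let all agents start at the origin, and set
\[
\varphi(z)=d^{-1/2}(\psi(z_1),\dots,\psi(z_d)),\qquad\psi(y)=\tanh\big(y/(\delta\sqrt{2\nu})\big).
\]
Let $Z$ be a centered Gaussian variable of variance $2\nu$, and choose $\delta>0$ so small that $\Ex\psi(Z)^2>1/b$.

Let $I$ be the Legendre transform of $\theta\mapsto\log\Ex e^{\theta\psi(Z)}$. It is smooth on $(-1,1)$, and $I(0)=I'(0)=0$. Since $1/I''$ is the variance of $\psi(Z)$ under a tilted law, $I''\ge1$ and $I''(0)<b$. Define $\tilde I$ on $\R$ by $\tilde I(0)=\tilde I'(0)=0$, with $\tilde I''=\min(I'',b)$ on $(-1,1)$ and $\tilde I''=b$ elsewhere. Then $\tilde I\le I$ on $(-1,1)$, with equality on some interval $[-s_0,s_0]$. Set
\[
G_0(x)=-2\nu\sum_j\tilde I(\sqrt d\,x_j).
\]
Its Hessian lies between $-2\nu db$ and $-2\nu d$, and its gradient is bounded by $2\nu db$ on the unit ball. Note that $2\nu db<4\nu\kappa=L$. Hence the $G_r$ are concave and in $\Cl_L$ if $\eps\le L$ and $\rho=C_\kappa\sqrt{\eps/L}$ with $C_\kappa$ large.

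For any control, put $s=\sqrt d\,x_v\in(-1,1)^d$. The inequality $\KL(Q|P)\ge\Ex_Q\phi-\log\Ex_Pe^{\phi}$, applied to $\phi=\sum_j\theta_j\psi(z_j(1))$, gives $D(v,0)\ge\sum_jI(s_j)$. By \eqref{eq:gir}, $J\ge0$.

Conversely, let $s\in[-s_0,s_0]^d$. Solve \eqref{eq:hjb} with $f=0$ and $f_T=-2\nu\sum_jI'(s_j)\psi(z_j)$. By \eqref{eq:dens}, the resulting control has $\sqrt d\,x_v=s$ and $D(v,0)=\sum_jI(s_j)$, so $J(v)=0$. The points $x_v$ of the minimizers thus fill a cube of side $2s_0/\sqrt d$. A grid of step $2\rho$ in this cube has at least $(s_0/(\rho\sqrt d))^d$ points. Since $d/2\ge\kappa-1/2$, Lemma~\ref{lem:bump} concludes the proof.
\end{proof}

\begin{rem}
The time dependence of $M$ in items 1 and 2 can be removed. On $L^2(\R/\mathbb Z;\Hs)$, take $A_0=\partial_z$, the operator of multiplication by $M(z)$, and the initial state $\delta^{-1/2}\mathbf 1_{[0,\delta]}X_0$. Use the terminal cost $G(\delta^{-1/2}\int_0^\delta X\,dz)$. The constants $K$ and $L$ are unchanged. By Duhamel's formula along characteristics, $J(v)$ changes by at most
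\[
L\|v\|_{L^2}\sup_{0\le z\le\delta}\|M(z+\cdot)-M\|_{L^2}.
\]
Near-minimizers are bounded in $L^2$, uniformly in $G$. For small $\delta$, an $\eps/2$-minimizer of the new problem is therefore an $\eps$-minimizer of the old one.
\end{rem}

\begin{rem}
Large $\kappa$ or $\Lambda$ is an obstacle even for an explicit observable. In the system of item 2, take $G=-\frac1{12}\langle X',\mathcal LX'\rangle\in\Cl_1$, where $\mathcal L$ is the Laplacian of a cubic graph with $d$ vertices. By \eqref{eq:star},
\[
J^*=-\frac{\tau}{3d}\,\mathrm{MaxCut}+O(\tau^2).
\]
It is NP-hard to approximate the maximum cut of a cubic graph within a small constant times $d$~\cite{BK}. For a small fixed $\tau$, computing $J^*$ within $\tau^2$ is thus NP-hard, and here $\Lambda^2=4\tau d$. Adding the penalty $\tau^2u^2$ gives the same conclusion in case (Ia), with $\kappa=d/\tau$.
\end{rem}

\section{Conclusion}

The estimate that makes a sweep monotonic also bounds the probability that a noisy sequence of sweeps finds the global minimum. For Problems (Ia) and (II), this gives a number of sweeps that is polynomial in $1/\eps$ and uniform in the dimension. The degree is governed by the single parameter $\kappa$. For Problem (Ib), where the dependence on the control need not be convex, the logarithm of the complexity is of order $L\Lambda^2/\eps$.

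These are worst-case statements. The constant in Theorem~\ref{thm:quant} is large and has not been optimized, and we report no numerical tests. Unbounded dipoles are not covered, nor are local mean field costs such as the one tested in~\cite{ST}. The lower bound $(L/\eps)^{c\kappa}$ uses general concave costs, and a better dependence on $\eps$ may be possible for quadratic observables.

\end{document}
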